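# How far a maximal partial correlation stopping rule overshoots on the LARS and LASSO paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Zhang and Liu proposed stopping any sequential selection procedure with a level-$\gamma$ test of the maximal absolute partial correlation. We study the number $V$ of irrelevant covariates that this rule admits. We assume a Gaussian linear model with independent covariates, $p\ge n$, $(\ln p)^3=o(n)$, and $1\le s\le n/(5\ln p)$ sufficiently strong signals. Forward stepwise regression, LARS and the LASSO then all reach the true model with probability tending to one, and $\Pr(V\ge1)\to\gamma$. For forward stepwise regression, $V$ is asymptotically Poisson. For LARS and the LASSO, the same limit holds if and only if $s(\ln p)^2/n\to0$. If this ratio diverges, then $\Pr(V\ge k)\to\gamma$ for every fixed $k\ge1$. When $2s\ln p/n\to c>0$, we find two regimes for $V$ given $V\ge1$. It equals $p^{c/(1+c)+o(1)}$ if $\lim \ln n/\ln p>c/(1+c)$. Under the reverse strict inequality it has order $n/(\ln p)^2$, and its limit law is that of a first passage time of the Brown–Resnick process.

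**Keywords:** Brown–Resnick process, False positives, Least angle regression, Maximal absolute correlation, Stopping rule.

## 1. Introduction

When covariates outnumber observations, regression models are often built one variable at a time. Forward stepwise regression (FSR), least angle regression (LARS) and the LASSO [5] each produce a path of models, and the analyst must decide where to stop.

Gong, Zhang and Liu [7] proposed a single rule for all such paths. At each step, compute the largest absolute partial correlation between the response and the inactive covariates, and continue as long as its $p$-value is at most $\gamma$. They derived the null distribution for a fixed active set and supported its sequential use by simulation. The resulting guarantee concerns one false rejection. It is natural to hope for more: that several false inclusions are much less likely than one, or that their expected number is bounded.

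Earlier work on FSR encourages this hope. Buja and Brown [2] suggested a maximal $t$ test for FSR, and Davies and Dümbgen [4] use a closely related $p$-value. Tibshirani et al. [13] observed that the maximal $t$ test becomes increasingly conservative along the FSR path. The tests in [6, 10, 13] are instead designed for a particular path.

A separate line of work concerns the path itself. Wainwright [15] located the threshold $n\approx2s\ln p$ for support recovery by the LASSO. Su, Bogdan and Candès [12] and Su [11] showed that, for denser signals, irrelevant covariates enter before relevant ones. The interpretation of shrinkage as additional noise is emphasized in [12].

We work where the path passes through the true model, so that every false inclusion is an error of the stopping rule. Under Condition (C) below, we obtain three results.

(i) The probability of at least one false inclusion tends to $\gamma$ for all three paths. For FSR, the number of false inclusions is asymptotically Poisson.

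(ii) For LARS and the LASSO, this limit fails once $s$ reaches the order $n/(\ln p)^2$, a factor $\ln p$ below the support recovery threshold. We give the limit law throughout the transition.

(iii) When $s$ is proportional to $n/\ln p$, we find the size of the overshoot outside one boundary case. For sufficiently large $p$ it has order $n/(\ln p)^2$, and it inflates the error of the refitted model by a nonvanishing random factor.

The reason is that LARS and the LASSO need not admit the covariate that made the test reject. While that covariate stays inactive, it can cause the next rejection too. We know of no earlier result on the distribution of this overshoot. The limiting extreme-value objects are those of Hüsler and Reiss [9] and Brown and Resnick [1]. Our analysis of the initial steps adapts the restricted-problem argument of [14, 15].

Section 2 describes the rule and treats the first false inclusion. Section 3 gives the results for LARS and the LASSO, and Section 4 discusses their scope. All proofs are in the Appendix.

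## 2. The stopping rule with independent covariates

### 2.1. Model and procedure

We observe $n$ independent copies of
$$Y=\mathbf X^\top\beta+\varepsilon,\qquad \mathbf X\sim\mathcal N(0,I_p),\quad \varepsilon\sim\mathcal N(0,\sigma^2),$$
with $\varepsilon$ independent of $\mathbf X$. Let $S$ be the support of $\beta$, and write $s=|S|$ and $L=\ln p$. The response and the columns are centered, and the columns are scaled to unit length. All limits are taken as $n\to\infty$ under the following assumption.

**Condition (C).**
$$p\ge n,\qquad L^3/n\to0,\qquad 1\le s\le \frac{n}{5L},\qquad \min_{j\in S}|\beta_j|\ge8\sigma\sqrt{sL/n}.$$

For an active set $A$, let $R_A$ be the largest absolute sample partial correlation between $Y$ and an inactive covariate, given the active ones. With $\nu=n-|A|-2$, the $p$-value supplied by Theorem 1 of [7] is $1-\exp(-\Gamma_A)$, where
$$\Gamma_A=\frac{(p-|A|)(1-R_A^2)^{\nu/2}}{(\nu/2)\,\mathrm B(1/2,\nu/2)\,\{1-(p-|A|)^{-2/\nu}\}^{1/2}}. \tag{1}$$

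Fix $\gamma\in(0,1)$. The rule follows the path and halts at the first active set whose $p$-value exceeds $\gamma$, or whose size is $n-2$. Let $V$ be the number of covariates outside $S$ that enter before it halts. We write
$$h=-\ln(1-\gamma),\qquad \ell=-\ln h,$$
and use $\rightsquigarrow$ for convergence in distribution.

### 2.2. The first false inclusion

**Proposition 1.** *Assume (C). For each of FSR, LARS and the LASSO, with probability tending to one the rule reaches the active set $S$ before any other covariate enters, and $\Pr(V\ge1)\to\gamma$. For FSR, $V\rightsquigarrow\mathrm{Poisson}(h)$.*

The three procedures therefore have the same limiting probability of overshooting the true model. They differ in how far they then go.

## 3. False inclusions on the LARS and LASSO paths

### 3.1. A sharp sparsity threshold

Let $(U_i)$ be a Poisson process on $\mathbb R$ with intensity $e^{-x}dx$, and attach independent standard normal marks $\eta_i$. For $\kappa\ge0$, rank the points in decreasing order of $U_i+\sqrt\kappa\,\eta_i$. Let $N_\kappa$ be the largest rank held by a point with $U_i>\ell$, or zero if there is no such point.

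**Theorem 1.** *Assume (C), use LARS or the LASSO, and suppose that $4sL^2/n\to\kappa\in[0,\infty]$.*

*(a) If $\kappa<\infty$, then $V\rightsquigarrow N_\kappa$, and*
$$(h-\gamma)e^\kappa\le \mathrm E N_\kappa\le h+\tfrac12h^2e^\kappa. \tag{2}$$

*(b) If $\kappa=\infty$, then $\Pr(V\ge k)\to\gamma$ for every fixed $k\ge1$.*

Here $U_i$ represents the score seen by the test. The path uses the score $U_i+\sqrt\kappa\,\eta_i$, whose second term comes from shrinking the $s$ true coefficients.

The number of points above $\ell$ is $\mathrm{Poisson}(h)$. The variable $N_\kappa$ is at least this number, and exceeds it with positive probability exactly when $\kappa>0$. Passing to subsequences gives the following.

**Corollary 1.** *Under (C), for LARS and the LASSO, $V\rightsquigarrow\mathrm{Poisson}(h)$ if and only if $sL^2/n\to0$.*

**Remark 1.** The discussion in [7] notes that the null $p$-values need not be independent, as the stopping rules of [8] require. The proof of Theorem 1(b) shows that the dependence can be complete. For fixed $k$, the $p$-values at $S$ and after each of the first $k$ false inclusions differ by $o_P(1)$.

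### 3.2. The size of the overshoot

Let $B_i$ be independent standard Brownian motions, independent of $(U_i)$. The Brown–Resnick process and its first passage time are
$$\xi(t)=\max_i\{U_i+B_i(t)-t/2\},\qquad \tau=\inf\{t\ge0:\xi(t)\le\ell\}.$$

**Theorem 2.** *Assume (C), use LARS or the LASSO, and suppose that $2sL/n\to c\in(0,2/5]$ and $\ln n/\ln p\to\theta\in[0,1]$.*

*(a) If $\theta>c/(1+c)$, then conditionally on $V\ge1$,*
$$\frac{\ln V}{\ln p}\to\frac c{1+c}\quad\text{in probability.}$$

*(b) If $\theta<c/(1+c)$, put*
$$m_n=\frac{n}{4(1-\theta)\{1-c(1-\theta)\}L^2}.$$
*Then $\Pr(V>tm_n)\to\Pr(\tau>t)$ for every $t\ge0$. Moreover, $\Pr(\tau>0)=\gamma$, $\tau<\infty$ almost surely, and $\mathrm E\tau\ge2\gamma$.*

In case (a), the rule stops when the path finally admits the covariates responsible for the rejection. In case (b), it stops before admitting them. By then, so many other covariates have entered that the least squares residual has turned away from them.

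**Corollary 2.** *In the setting of Theorem 2(b), $\Pr(V\ge k_n)\to\gamma$ whenever $1\le k_n=o(n/L^2)$, and*
$$\mathrm EV\ge\{\gamma/2-o(1)\}\,n/L^2.$$
*If $\hat\beta$ is the least squares refit on the selected model and $X_c$ is the centered, unscaled design matrix, then*
$$\frac{\|X_c(\hat\beta-\beta)\|^2}{s\sigma^2}\rightsquigarrow1+\frac\tau c.$$
*For FSR, this ratio tends to one in probability.*

**Remark 2.** The LASSO can drop variables. In Theorem 1(a) and Theorem 2, however, the proofs show that with probability tending to one the final model consists of $S$ and all $V$ irrelevant entrants. In these cases $V$ is the number of false positives.

### 3.3. An example

Take $s=\lfloor n/(5\ln p)\rfloor$ and $\beta_j=4\sigma$ for $j\in S$. For polynomially growing $p\ge n$, Condition (C) holds, with $c=2/5$ and $c/(1+c)=2/7$. Conditionally on overshooting, an event of limiting probability $\gamma$, the numbers of false positives are as follows.

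| Dimension | FSR | LARS and LASSO |
|---|---|---|
| $p=n^2$ | $O_P(1)$ | $n^{4/7+o_P(1)}$ |
| $p=n^4$ | $O_P(1)$ | of order $n/(\ln n)^2$ |

## 4. Discussion

For LARS and the LASSO, the level-$\gamma$ guarantee on one false inclusion cannot in general be improved for $k$ false inclusions, even when $k$ is almost as large as $n/(\ln p)^2$. This happens with independent covariates, arbitrarily strong signals and a correctly calibrated test. FSR avoids the problem because it admits the covariate that attains the test statistic.

Our results concern a fixed level $\gamma$. They describe counts and fitting error; the false discovery proportion still tends to zero in Theorem 2. We have not treated the boundary $\theta=c/(1+c)$, the growth rate of $V$ when $n/L^2\ll s\ll n/L$, or correlated covariates. The simulations in [7] have $L^3/n>2$, so our limits should not be read as numerical predictions for them.

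## Appendix. Proofs

### A.1. Preliminaries

Set $\sigma=1$. Centering places the data in $\mathbb R^d$, where $d=n-1$. Thus $y=\sum_j\beta_jg_j+e$, with $e,g_1,\dots,g_p$ independent $\mathcal N(0,I_d)$ vectors. Put $x_j=g_j/\|g_j\|$. Let $X_A$ have columns $x_j$, $j\in A$, let $G_A=X_A^\top X_A$, and let $P_A^\perp$ project onto the orthogonal complement of these columns.

We write "whp" for "with probability tending to one". Constants $C$ do not depend on $n$. Throughout, $K$ is a deterministic integer sequence satisfying
$$1\le K=O\{\min(s,n/L^2)\}. \tag{3}$$
Any fixed $K$ is allowed.

The singular values of a $d\times m$ standard Gaussian matrix, $m\le d$, lie within $\sqrt m+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ [3, Theorem II.13]. Union bounds therefore give, whp,
$$\max_j\left|\|g_j\|^2/d-1\right|\le C\sqrt{L/n},\qquad \max_{|F|\le K}\|G_{S\cup F}-I\|=o(1). \tag{4}$$
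For $x$ uniform on the unit sphere of $\mathbb R^m$ and a unit vector $w$, we use
$$\mathrm Ee^{t\langle x,w\rangle}\le e^{t^2/(2m)},\qquad \Pr(|\langle x,w\rangle|\ge t)\le2e^{-mt^2/2}. \tag{5}$$

Define $z_p=\{2L-\ln(\pi L)\}^{1/2}$ and $\Psi(z)=z_p(|z|-z_p)$. For standard normal $Z$,
$$(p-s)\Pr\{\Psi(Z)\ge x\}\to e^{-x}\ \ (x\in\mathbb R),\qquad p\Pr\{\Psi(Z)\ge-x\}\le Ce^{2x}\ \ (x\ge0). \tag{6}$$
The inequality holds because the normal hazard rate is at most $2z_p$ to the left of $z_p$.

Uniformly for $|A|\le s+K$, the denominator in (1) is $\{1+o(1)\}\sqrt{\pi L}$. Since $L^2/n\to0$, the test rejects at $A$ if and only if
$$\Psi\big(\sqrt{d-|A|}\,R_A\big)\ge\ell+o(1), \tag{7}$$
where the $o(1)$ is deterministic and uniform.

Finally, recall the description of LARS in [5]. Its residual $r(\lambda)$ is continuous and piecewise linear in the decreasing parameter $\lambda$. Active columns satisfy $\langle x_j,r(\lambda)\rangle=\lambda\sigma_j$ for signs $\sigma_j$. An inactive column has coefficient zero and enters when $|\langle x_j,r(\lambda)\rangle|$ reaches $\lambda$. The LASSO obeys the same equations, but drops a variable when its coefficient reaches zero.

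### A.2. Reaching the true model

**Lemma 1.** *Whp, the test rejects at every $A\subsetneq S$, and FSR selects $S$ in its first $s$ steps. Also whp, LARS and the LASSO use no column outside $S$ for $\lambda\ge5\sqrt L$, and have active set $S$ at $\lambda=5\sqrt L$.*

**Proof.** Write $y=X_S\hat b+r_0$, where $r_0=P_S^\perp e$. Whp $\|r_0\|^2=\{1+o(1)\}n$. Given the design, $\hat b_j-\beta_j\|g_j\|$ is centered normal with variance $(G_S^{-1})_{jj}$. These errors are whp all at most $2\sqrt L$ in absolute value, so
$$\min_{j\in S}|\hat b_j|\ge\{6-o(1)\}\sqrt{sL}. \tag{8}$$

*The test and FSR.* For $A\subsetneq S$, let $B=S\setminus A$ and $w=P_A^\perp X_B\hat b_B$. The least squares residual is $r=w+r_0$, and
$$\{1-o(1)\}\|\hat b_B\|^2\le\|w\|^2=\langle r,X_B\hat b_B\rangle\le\sqrt{|B|}\,\|\hat b_B\|\max_{j\in B}|\langle x_j,r\rangle|.$$
Hence some $j\in B$ has squared partial correlation at least
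$$\frac{\{1-o(1)\}\|w\|^2}{|B|(\|w\|^2+\|r_0\|^2)}\ge\frac{1-o(1)}{s+n/\min_{j\in S}\hat b_j^2}\ge\frac{4.3L}{n}.$$
The test rejects by (7).

Now run FSR using only the columns in $S$. This path is independent of the other columns. By (5), the probability that any of those has squared partial correlation above $4.2L/n$ at any step is at most $ps\,p^{-2.1+o(1)}\to0$. Thus the restricted and full FSR paths agree whp for $s$ steps.

*LARS and the LASSO.* Again run the procedure using only $S$. Put $\mu=1/\lambda$ and $v(\mu)=\mu X_S^\top r(1/\mu)\in[-1,1]^s$. The coefficient vector is $\hat b-\lambda G_S^{-1}v$. Whenever $j\in S$ is inactive,
$$\mu\hat b_j=(G_S^{-1}v)_j,\qquad\text{so}\qquad \mu|\hat b_j|\le\{1+o(1)\}\sqrt s. \tag{9}$$
By (8), all of $S$ is active at $\lambda=5\sqrt L$.

Between knots, $v_j'=0$ for active $j$, and $v_j'=\hat b_j+\{(I-G_S^{-1})v'\}_j$ for inactive $j$. Hence $\|v'\|\le2\sum_{j\text{ inactive}}|\hat b_j|$. By (9), the curve $v$ has length at most $4s^{3/2}$.

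Consider the curve
$$\mu r(1/\mu)=\mu r_0+X_SG_S^{-1}v(\mu),\qquad 0\le\mu\le1/(5\sqrt L).$$
Its squared norm is at most $\{1+o(1)\}\{n/(25L)+s\}\le0.245\,n/L$. After division by $(0.245\,n/L)^{1/2}$, it lies in the unit ball and has length at most $6s$.

For any such curve $w(\cdot)$, an independent standard Gaussian vector $g$, and $t>0$,
$$\mathrm E\sup e^{t\langle g,w\rangle}\le e^{t^2/2}+t\int\mathrm E\big\{|\langle g,w'\rangle|e^{t\langle g,w\rangle}\big\}\le e^{t^2/2}\{1+6st(1+t)\}.$$
Thus $\Pr(\sup|\langle g,w\rangle|\ge t)\le2\{1+6st(1+t)\}e^{-t^2/2}$. By (4), a column outside $S$ can enter only if this event occurs with $t^2=4.05L$. The union bound is $O(sLp^{-1.025})=o(1)$. ∎

### A.3. The path beyond the true model

We define a recursion starting from $A_0=S$, with the signs that the restricted path has at $\lambda=5\sqrt L$. Given $A_k$ and its signs, put
$$r_k=P_{A_k}^\perp y,\qquad u_k=r_k/\|r_k\|,\qquad a_k=X_{A_k}G_{A_k}^{-1}\sigma_{A_k},$$
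$$\Lambda_k(x)=\frac{|\langle x,r_k\rangle|}{\max\{1-\operatorname{sign}(\langle x,r_k\rangle)\langle x,a_k\rangle,\ 1/4\}}.$$
Let $j_{k+1}$ maximize $\Lambda_k(x_j)$ over $j\notin A_k$, with maximum $\lambda_{k+1}$. Add it to $A_k$ with the sign of $\langle x_{j_{k+1}},r_k\rangle$. For FSR, instead let $j_{k+1}$ maximize the absolute partial correlation.

If $|\langle x,a_k\rangle|\le3/4$, then
$$\Lambda_k(x)<\lambda\iff|\langle x,r_k+\lambda a_k\rangle|<\lambda. \tag{10}$$
So, as long as all inactive columns satisfy this bound, the recursion is the LARS continuation, with residual $r_k+\lambda a_k$. Checking inner products with the active columns gives the update
$$a_{k+1}=a_k+\omega_kP_{A_k}^\perp x_{j_{k+1}},\qquad \omega_k=\frac{\sigma_{j_{k+1}}-\langle x_{j_{k+1}},a_k\rangle}{\|P_{A_k}^\perp x_{j_{k+1}}\|^2}. \tag{11}$$

Let $\alpha=\|a_0\|/\sqrt d$, so that whp $\alpha^2=\{1+o(1)\}s/n$. For $j\notin S$, define
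$$Z_j=\langle g_j,u_0\rangle,\qquad \eta_j=\operatorname{sign}(Z_j)\frac{\langle g_j,a_0\rangle}{\|a_0\|},\qquad W_j=\frac{|Z_j|}{\max(1-\alpha\eta_j,1/4)}.$$
From now on we condition on $y$ and $(g_j)_{j\in S}$. Since $u_0\perp a_0$, all the $Z_j$ and $\eta_j$ are independent standard normal variables. Let $T_{j,k}$ be $\sqrt{d-s-k}$ times the partial correlation of covariate $j$ given $A_k$.

**Lemma 2.** *Let $\delta=CL\sqrt{K/n}$, with $C$ sufficiently large. Whp, uniformly over $0\le k\le K$ and $j\notin A_k$,*
$$T_{j,k}=\langle g_j,u_k\rangle+O(L/\sqrt n),\qquad |T_{j,k}-Z_j|\le\delta. \tag{12}$$
*For the LARS recursion, also*
$$|\langle x_j,a_k\rangle|\le0.7,\qquad \|a_k-a_0\|^2\le4k,\qquad W_{j_{k+1}}\ge W_j-\delta. \tag{13}$$

**Proof.** If $j\notin A_k$, the first $k$ steps are unchanged by deleting column $j$. The recursion with that column deleted is independent of $g_j$. A union bound over $j$ and $k$ therefore gives, whp, for all $j\notin A_k$,
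$$|\langle g_j,w\rangle|\le3\sqrt L\,\|w\|,\qquad \left|\frac{\|P_{A_k}^\perp g_j\|^2}{d-s-k}-1\right|\le C\sqrt{L/n}, \tag{14}$$
where $w$ is any of $r_k$, $a_k$, $r_k-r_0$, $a_k-a_0$ and $u_k-u_0$.

Applied to the entering column, (14) shows that each step decreases $\|r_k\|^2$ by at most $10L$. Thus $\|r_k-r_0\|^2\le10kL$ and $\|u_k-u_0\|\le C\sqrt{kL/n}$. Together with (14), this proves (12).

Whp $\max_j|\eta_j|\le\sqrt{2L}$, so $\max_{j\notin S}|\langle x_j,a_0\rangle|\le0.65$. If $\|a_k-a_0\|^2\le4k$, then (14) gives $|\langle x_j,a_k\rangle|\le0.65+o(1)$. The increment in (11) then has squared norm at most $4$. These increments are orthogonal, so induction proves the first two claims in (13).

For $|\langle x,a_k\rangle|\le3/4$, we have $\Lambda_k(x)=\max_\pm\{\pm\langle x,r_k\rangle/(1\mp\langle x,a_k\rangle)\}$. By (14), replacing $k$ by $0$ changes the numerators by $O(L\sqrt{k/n})$ and the denominators by $O(\sqrt{kL/n})$. The numerators are $O(\sqrt L)$. Using also (4), we obtain
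$$\Lambda_k(x_j)=(\|r_0\|/\sqrt d)\,W_j+O(L\sqrt{K/n}).$$
This proves the last claim. ∎

**Lemma 3.** *Whp, the LASSO drops no variable between $\lambda=5\sqrt L$ and the entry of $j_K$.*

**Proof.** We show that no active coefficient reaches zero along the LARS recursion.

For $i\in A_k$, let $x^*_{i,k}$ be the column of $X_{A_k}G_{A_k}^{-1}$ indexed by $i$. As $\lambda$ decreases, coefficient $i$ changes at rate $q_{i,k}=\langle a_k,x^*_{i,k}\rangle$. By (11),
$$q_{j_{k+1},k+1}=\omega_k,\qquad q_{i,k+1}=q_{i,k}-\omega_k\langle x_{j_{k+1}},x^*_{i,k}\rangle. \tag{15}$$
By (13) and (14), whp $0.3\le\sigma_{j_{k+1}}\omega_k\le2$. We will show that the rate of each irrelevant entrant stays within $0.2$ of its initial value.

*The law of the next entrant.* Let $\Pi_k$ project onto $\operatorname{span}(r_k,a_k)$. Write $x=x_{j_{k+1}}$ and $x^\perp=x-\Pi_kx$. Given the first $k$ entrants and their normalized columns, the remaining normalized columns are independent and uniform on
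$$D_k=\{z:\|z\|=1,\ \Lambda_l(z)<\lambda_{l+1}\text{ for }0\le l<k\}.$$
The next choice depends only on their projections under $\Pi_k$. Hence, given also $j_{k+1}$ and $\Pi_kx$, the vector $x^\perp$ is uniform on a sphere of radius at most one in a space of dimension $d-2$, conditioned on $x\in D_k$.

Let $\mathcal E_k$ be the event that

- $\lambda_1>\dots>\lambda_{k+1}$, and $|\langle x_{j_{l+1}},a_l\rangle|\le0.7$ for $l\le k$;
- $\|a_k-a_0\|^2\le4K$, $\ \|\Pi_kx\|\le5\sqrt{L/n}$, and $\|G_{A_k}-I\|\le1/2$.

This event is determined by the variables just conditioned on. Whp it holds for every $k<K$.

On $\mathcal E_k$, the residual is continuous at the knots: $r_{l-1}+\lambda_la_{l-1}=r_l+\lambda_la_l$ for $1\le l\le k$. Backward induction with (10) then shows that a unit vector $z$ with $\Pi_kz=\Pi_kx$ lies in $D_k$ whenever $\max_{l\le k}|\langle z,a_l\rangle|\le3/4$. Moreover,
$$|\langle z,a_l\rangle|\le0.7+10\sqrt{KL/n}+|\langle z^\perp,a_l-a_k\rangle|.$$
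By (5), conditioning on $D_k$ therefore removes probability at most $2Ke^{-n/(CK)}\le p^{-3}$.

*The change in a rate.* Define
$$I_{i,k}=\mathbf 1_{\mathcal E_k}\,\omega_k\mathbf 1\{|\omega_k|\le2\}\,\langle x^\perp,x^*_{i,k}\rangle.$$
Since $\|P_{A_k}^\perp x\|^2=\langle x,u_k\rangle^2+\|P_{A_k}^\perp x^\perp\|^2$, the factor $\omega_k$ is even in $x^\perp$, and $I_{i,k}$ is odd. Also $\|x^*_{i,k}\|^2\le2$ on $\mathcal E_k$. By (5), the conditional expectation of $e^{tI_{i,k}}$ is at most $(1-p^{-3})^{-1}e^{Ct^2/n}$.

Iterating this bound and applying Chernoff's inequality gives
$$\Pr\Big(\max_{1\le l\le k<K}\Big|\sum_{m=l}^kI_{j_l,m}\Big|>0.1\Big)\le CK^2e^{-n/(CK)}\to0.$$
The remaining part of the increment in (15) has absolute value
$$|\omega_k|\,\frac{|\langle x,a_k\rangle|}{\|a_k\|^2}\,|q_{i,k}|\le C\sqrt{L/(ns)}\,|q_{i,k}|,$$
and $K\sqrt{L/(ns)}\to0$ by (3). Induction on $k$ now shows that each entrant's rate changes by at most $0.2$. Its coefficient therefore moves monotonically away from zero, with the correct sign, and is $O(\sqrt L)$.

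*The coefficients on $S$.* Let $F$ be the set of irrelevant entrants, with coefficient vector $b_F$. The coefficients on $S$ are
$$\hat b-\lambda G_S^{-1}\sigma_S-G_S^{-1}X_S^\top X_Fb_F.$$
The second term has norm at most $\{5+o(1)\}\sqrt{sL}$. The third has norm $o(\sqrt{KL})=o(\sqrt{sL})$, by (3) and (4). By (8), no coordinate vanishes. ∎

Put $M_k=\max_{j\notin A_k}\Psi(T_{j,k})$. Combining (7) with the three lemmas, whp, for all $1\le k\le K$,
$$V\ge k\iff M_l\ge\ell+o(1)\ \text{ for every }l<k. \tag{16}$$

### A.4. Proofs of Proposition 1 and Theorem 1

Fix $K$. Then $z_p\delta\to0$ because $L^3/n\to0$. By (6), the marked points $(\Psi(Z_j),\eta_j)$ converge to the marked Poisson process $(U_i,\eta_i)$.

**Proposition 1.** By (12) and (16), $\Pr(V\ge1)\to\Pr(\max_iU_i>\ell)=\gamma$. The limiting points are distinct and differ from $\ell$. So whp FSR takes its first $K$ irrelevant covariates in decreasing order of $|Z_j|$, and stops once those with $\Psi(Z_j)>\ell$ are exhausted. Since $K$ is arbitrary, $V\rightsquigarrow\mathrm{Poisson}(h)$. The remaining claim is Lemma 1. ∎

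**Theorem 1(a).** Here $\alpha z_p^2\to\sqrt\kappa$. Uniformly for bounded $(\Psi(Z_j),\eta_j)$,
$$\Psi(W_j)=\Psi(Z_j)+\sqrt\kappa\,\eta_j+o(1).$$
Other points cannot affect the leading ranks. Indeed, $\Psi(W_j)\ge-J$ implies $\Psi(Z_j)\ge-J-C|\eta_j|$. By (6), the expected number of such $j$ with $|\eta_j|>J'$ is at most
$$C\,\mathrm E\big[e^{2J+2C|\eta|}\mathbf 1\{|\eta|>J'\}\big],$$
which tends to zero as $J'\to\infty$.

Thus the pairs $(\Psi(Z_j),\Psi(W_j))$ with either coordinate above a fixed level converge to the corresponding pairs $(U_i,U_i+\sqrt\kappa\eta_i)$. There are no limiting ties. By (13), whp the first $K$ entrants are those with the largest $W_j$, in order. Equations (12) and (16) give $\min(V,K)\rightsquigarrow\min(N_\kappa,K)$ for every $K$.

To prove (2), let
$$Q=\max_{i:U_i>\ell}\exp(\kappa/2-U_i-\sqrt\kappa\eta_i),$$
with an empty maximum equal to zero. The values $U_i+\sqrt\kappa\eta_i$ have intensity $e^{\kappa/2-y}dy$. Condition on the points above $\ell$ and their marks. The number of other points ranked before the last of them is Poisson, with mean between $Q-h$ and $Q$. Hence $\mathrm EQ\le\mathrm EN_\kappa\le h+\mathrm EQ$.

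The values $e^{-U_i}$ with $U_i>\ell$ form a unit-rate Poisson process on $(0,h)$. Their expected sum is $h^2/2$, and their expected maximum is $h-\gamma$. Since $\mathrm Ee^{\kappa/2-\sqrt\kappa\eta}=e^\kappa$, we obtain $(h-\gamma)e^\kappa\le\mathrm EQ\le h^2e^\kappa/2$. ∎

**Theorem 1(b).** Now $\alpha\to0$ and $\alpha z_p^2\to\infty$. Let $j^*$ maximize $|Z_j|$. Both $\Psi(Z_{j^*})$ and $\eta_{j^*}$ are $O_P(1)$, so $W_{j^*}=z_p\{1+O_P(\alpha)\}$.

For any fixed $J>0$, the number of $j$ with $|Z_j|\ge(1-\alpha)z_p$ and $\eta_j\in[J,J+1]$ diverges in probability, by (6). These covariates have $W_j\ge z_p\{1+(J-2)\alpha\}$. Since $J$ is arbitrary and $\delta=o(\alpha z_p)$, (13) shows that whp $j^*\notin A_K$. By (12), $M_k=M_0+o_P(1)$ for $k\le K$, and (16) completes the proof. ∎

### A.5. Proofs of Theorem 2 and Corollary 2

Here $\alpha z_p\to\sqrt c$, and whp $\max_j|\alpha\eta_j|<3/4$. On this event, for fixed $w>0$,
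$$W_j\ge wz_p\iff|Z_j|+w\alpha z_p\eta_j\ge wz_p.$$
The event on the right has probability $p^{-w^2/(1+cw^2)+o(1)}$. Put $f(w)=1-w^2/(1+cw^2)$. This function is strictly decreasing, and $f(1)=c/(1+c)$. Binomial concentration gives
$$\#\{j\notin S:W_j\ge wz_p\}=p^{f(w)+o_P(1)}\qquad\text{whenever }f(w)>0. \tag{17}$$

**Theorem 2(a).** Take $K=\lfloor p^t\rfloor$ with $0<t<\theta$. Then (3) holds and $z_p\delta\to0$. The set $H_0=\{j:\Psi(Z_j)\ge\ell-1\}$ has size $O_P(1)$, and each of its members has $W_j=\{1+o_P(1)\}z_p$.

If $t<f(1)$, choose $w>1$ with $f(w)>t$. By (13) and (17), whp no member of $H_0$ enters in the first $K$ steps. Equations (12) and (16) give $\Pr(1\le V<K)\to0$.

If $t>f(1)$, choose $w<1$ with $f(w)<t$. While a member of $H_0$ remains inactive, each entrant has $W_j\ge wz_p$. By (17), whp all of $H_0$ has entered by step $K-1$. Then (12) gives $M_{K-1}<\ell-1/2$, so whp $V<K$.

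Since $\Pr(V\ge1)\to\gamma>0$, the conditional statement follows. ∎

**Theorem 2(b).** Fix $t\ge0$ and take $K=\lceil(t+1)m_n\rceil$. Then (3) holds, $K=p^{\theta+o(1)}$, and $\delta=O(1)$. Define $w_*>1$ by $f(w_*)=\theta$, and put $x_*=w_*/(1+cw_*^2)$. A calculation gives
$$x_*^2=(1-\theta)\{1-c(1-\theta)\}.$$

*Step 1: the speed of the residual.* By (13) and (17), all of the first $K$ entrants satisfy
$$W_j\ge\{w_*-o_P(1)\}z_p. \tag{18}$$
The minimum of $x^2+y^2$ subject to $x+w_*\sqrt c\,y\ge w_*$ is $1-\theta$. It is attained at a single point, whose first coordinate is $x_*$. Hence, for each $\epsilon>0$, Gaussian tail bounds provide $w<w_*$ and $\epsilon'>0$ such that the expected number of $j$ with
$$W_j\ge wz_p\quad\text{and}\quad\big||Z_j|/z_p-x_*\big|\ge\epsilon$$
is at most $p^{\theta-\epsilon'}=o(K)$.

Since $\max_j|Z_j|=O_P(\sqrt L)$, it follows from (12) and (18) that, uniformly for $k\le K$,
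$$\sum_{l<k}T_{j_{l+1},l}^2=2Lx_*^2k+o_P(KL).$$
Let $v_k=\ln(\|r_0\|^2/\|r_k\|^2)$. Its increments are $-\ln\{1-T_{j_{l+1},l}^2/(d-s-l)\}$, so
$$\max_{k\le K}|2Lv_k-k/m_n|\to0\quad\text{in probability}. \tag{19}$$

*Step 2: the covariates that drive the test do not enter.* For small fixed $\epsilon>0$, let $H=\{j\notin S:|Z_j|\ge(1-\epsilon)z_p\}$. By a union bound, whp every $j\in H$ has $|Z_j|\le(1+\epsilon)z_p$ and $|\eta_j|\le2\sqrt\epsilon\,z_p$. Consequently
$$W_j\le\frac{1+\epsilon}{1-2\sqrt\epsilon}\,z_p\qquad(j\in H).$$
Choose $\epsilon$ so that this fraction is less than $w_*$. By (18), whp no member of $H$ enters. The first $K$ steps then coincide with those of the recursion with $H$ deleted, and we use that recursion to define $u_k$ and $v_k$ below.

Condition on all the $Z_j$ and on $(g_j)_{j\notin H}$. This fixes $u_k$ and $v_k$, while the vectors $g_j-Z_ju_0$, $j\in H$, remain independent standard Gaussian vectors in $u_0^\perp$. Because the models are nested,
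$$\langle u_k,u_l\rangle=e^{-|v_k-v_l|/2}.$$
Thus, for $j\in H$, the sequence $\langle g_j,u_k\rangle$ has the law of an Ornstein–Uhlenbeck process started at $Z_j$ and observed at the times $v_k$.

Enlarge the probability space to interpolate these sequences, and start conditionally independent Ornstein–Uhlenbeck processes from the remaining $Z_j$. We obtain independent stationary processes $O_j$, $j\notin S$, with covariance $e^{-|v-v'|/2}$, such that
$$O_j(0)=Z_j,\qquad O_j(v_k)=\langle g_j,u_k\rangle\quad(j\in H,\ k\le K). \tag{20}$$

*Step 3: the limit process.* Let $\xi_n(z)=\max_{j\notin S}\Psi\{O_j(z/(2L))\}$. Then $\xi_n\rightsquigarrow\xi$ uniformly on compact intervals. This is the two-sided form of the theorem in [1]; we give the short argument.

Write $O_j(v)=e^{-v/2}\{Z_j+\tilde B_j(e^v-1)\}$, with independent Brownian motions $\tilde B_j$. The paths with $\Psi(Z_j)\ge-J$ converge to the paths $U_i+B_i(z)-z/2$ with $U_i\ge-J$.

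On a fixed interval of $z$, the variable $D=z_p\sup_z|\tilde B_j(e^{z/(2L)}-1)|$ has uniformly sub-Gaussian tails. By (6), the expected number of paths that start below $-J$ and reach $-J'$ is at most
$$C\,\mathrm E\big[e^{2J'+2D}\mathbf 1\{D\ge J-J'\}\big].$$
This tends to zero as $J\to\infty$, uniformly in $n$. The same bound applies to the limiting paths, which proves the convergence. It also shows that only finitely many paths determine $\xi$ on a compact interval.

*Step 4: the stopping time.* Covariates outside $H$ do not affect $\xi_n$ in the limit, by Step 3. Their values $\Psi(T_{j,k})$ tend uniformly to $-\infty$, by (12) and $\delta=O(1)$. Combining (12), (19) and (20) gives
$$\max_{k\le K}|M_k-\xi_n(k/m_n)|\to0\quad\text{in probability}.$$
Since $m_n\to\infty$, we conclude that $\min_{k\le tm_n}M_k\rightsquigarrow\min_{[0,t]}\xi$.

This limit has no atom. To see this, order the $U_i$ decreasingly and keep the first $N$ paths. Given their Brownian motions and the differences $U_i-U_1$, $i\le N$, the minimum over $[0,t]$ of their maximum is $U_1$ plus a constant, and $U_1$ has a conditional density. For some finite $N$, this minimum equals $\min_{[0,t]}\xi$. Therefore (16) gives
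$$\Pr(V>tm_n)\to\Pr\Big(\min_{[0,t]}\xi>\ell\Big)=\Pr(\tau>t).$$

*Step 5: properties of $\tau$.* By continuity, $\Pr(\tau>0)=\Pr\{\xi(0)>\ell\}=\gamma$.

Poisson void probabilities give $\Pr\{\xi(k)\le\ell\}=e^{-h}$ and
$$\Pr\{\xi(k)\le\ell,\ \xi(l)\le\ell\}=\exp\{-2h\Phi(\sqrt{|k-l|}/2)\},$$
where $\Phi$ is the standard normal distribution function. The last expression tends to $e^{-2h}$ as $|k-l|\to\infty$. By Chebyshev's inequality, the fraction of integers $k\le N$ with $\xi(k)\le\ell$ tends to $e^{-h}$ in probability. Hence $\tau<\infty$ almost surely.

Finally, $\tau$ is at least the time that the initially highest path takes to descend to $\ell$. Brownian motion with drift $-1/2$ takes mean time $2x$ to descend a distance $x$. Thus
$$\mathrm E\tau\ge2\,\mathrm E\big(\max_iU_i-\ell\big)_+=2\int_0^h\frac{1-e^{-u}}u\,du\ge2\int_0^he^{-u}du=2\gamma.\qquad∎$$

**Corollary 2.** The first claim follows by letting $t\downarrow0$ in Theorem 2(b). The second follows from Fatou's lemma and $m_n\ge n/(4L^2)$.

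Since $V/m_n$ is tight, Lemmas 1–3 show that whp the selected model is $A_V$. On this event,
$$\|X_c(\hat\beta-\beta)\|^2=\|e-r_0\|^2+\|r_0\|^2(1-e^{-v_V}).$$
The first term is $\chi^2_s$, and $s\to\infty$. By (19), the second is $\{n/(2L)\}\{V/m_n+o_P(1)\}$. Dividing by $s\sim cn/(2L)$ gives the limit $1+\tau/c$. For FSR, the second term is at most $10LV=o_P(s)$. ∎

## References

[1] B. M. Brown, S. I. Resnick, Extreme values of independent stochastic processes, *J. Appl. Probab.* 14 (1977) 732–739.

[2] A. Buja, L. Brown, Discussion: "A significance test for the lasso", *Ann. Statist.* 42 (2014) 509–517.

[3] K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001, 317–366.

[4] L. Davies, L. Dümbgen, Covariate selection based on a model-free approach to linear regression with exact probabilities, arXiv:2202.01553.

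[5] B. Efron, T. Hastie, I. Johnstone, R. Tibshirani, Least angle regression, *Ann. Statist.* 32 (2004) 407–499.

[6] W. Fithian, J. Taylor, R. Tibshirani, R. J. Tibshirani, Selective sequential model selection, arXiv:1512.02565.

[7] S. Gong, K. Zhang, Y. Liu, Efficient test-based variable selection for high-dimensional linear models, *J. Multivariate Anal.* 166 (2018) 17–31; arXiv:1706.03462.

[8] M. G. G'Sell, S. Wager, A. Chouldechova, R. Tibshirani, Sequential selection procedures and false discovery rate control, *J. R. Stat. Soc. Ser. B* 78 (2016) 423–444.

[9] J. Hüsler, R.-D. Reiss, Maxima of normal random vectors: between independence and complete dependence, *Statist. Probab. Lett.* 7 (1989) 283–286.

[10] R. Lockhart, J. Taylor, R. J. Tibshirani, R. Tibshirani, A significance test for the lasso, *Ann. Statist.* 42 (2014) 413–468.

[11] W. J. Su, When is the first spurious variable selected by sequential regression procedures?, *Biometrika* 105 (2018) 517–527.

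[12] W. Su, M. Bogdan, E. Candès, False discoveries occur early on the Lasso path, *Ann. Statist.* 45 (2017) 2133–2150.

[13] R. J. Tibshirani, J. Taylor, R. Lockhart, R. Tibshirani, Exact post-selection inference for sequential regression procedures, *J. Amer. Statist. Assoc.* 111 (2016) 600–620.

[14] J. A. Tropp, A. C. Gilbert, Signal recovery from random measurements via orthogonal matching pursuit, *IEEE Trans. Inform. Theory* 53 (2007) 4655–4666.

[15] M. J. Wainwright, Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), *IEEE Trans. Inform. Theory* 55 (2009) 2183–2202.
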